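# Which Feedback Makes Decision-Focused Learning Tractable? A Classification for Contextual Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning (DFL) seeks good decisions from models that may predict costs badly. Under full feedback, this is computationally easy whenever some linear model orders the decisions correctly with a margin. We determine exactly which linear partial-feedback structures preserve this tractability.

For every finite feasible set, the best regret exponent of a polynomial-time learner is $0$, $1/2$ or $1$. Regret is bounded if each edge direction of the convex hull is observed from both endpoints. Failing that, it is of order $\sqrt T$ if each edge direction is observed from some decision. Otherwise, assuming hardness of Learning with Errors, it is linear: no efficient learner improves on a fixed decision, even when a linear model has zero SPO+ loss on every round. This obstruction is computational, since $\sqrt T$ regret is always attainable with unlimited time.

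The same boundary between tractable and intractable feedback holds when fractional decisions are allowed. Under semi-bandit feedback, top-$k$ selection is tractable exactly when $k\ge2$, while shortest path, pricing and scheduling are not.

## 1 Introduction

Routing, pricing and scheduling systems repeatedly predict a cost vector from a context and then solve a linear optimization problem. DFL is attractive because a simple model can induce the right decisions even when the conditional mean cost is too complicated to learn. With observed cost vectors, convex losses such as SPO+ (Elmachtoub and Grigas, 2022) exploit this efficiently. A deployed system, however, sees only the measurements produced by its own decision.

Benslimane et al. (2026) model this through a matrix $H(w)$ that specifies which linear measurements decision $w$ reveals. They ask whether DFL carries over to this setting. Their method combines a score function gradient with a surrogate evaluated at a *nuisance* estimate of the mean cost, and they prove stationarity when the nuisance model is correctly specified. But a correct, efficiently learnable cost model already yields low regret through regression (Zhu et al., 2022). This leaves the case that motivates DFL: a simple model makes the right decisions, and no model of the costs is available. Which feedback structures then allow efficient learning?

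We answer this for every polytope. The realized cost is always observed, so every edge direction lies in the *sum* of the row spaces of the matrices $H(w)$, and learning is statistically easy. Efficient learning is possible exactly when every edge direction lies in their *union*.

**Contributions.** *First*, we prove that a single unobserved edge makes DFL cryptographically hard, whatever the rest of the feedback structure. This applies to all polynomial-time learners, including score function, plug-in and hybrid methods with arbitrary nuisance models. *Second*, when all edges are observed, we give a nuisance-free algorithm with $\sqrt T$ regret on separable data and surrogate-loss guarantees on arbitrary data. *Third*, we prove matching statistical bounds. This completes the classification for finite feasible sets, which we apply to the four benchmarks of Benslimane et al.

### 1.1 Literature review

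**Contextual optimization with partial feedback.** Hu et al. (2024) give statistical guarantees for empirical risk minimization from logged feedback, and use surrogates for computation. Foster and Krishnamurthy (2018) give efficient contextual bandit algorithms that compete with a hinge relaxation of the total cost. That benchmark can exceed the optimal cost on separable data. Neither work identifies when efficient learning is possible.

**Classification of feedback structures.** Partial monitoring and feedback graphs have classifications by statistical regret (Bartók et al., 2014; Alon et al., 2015; Kirschner et al., 2020). Our main dividing line is computational, and separates problems with the same statistical exponent. Our $\sqrt T$ lower bound is an apple-tasting argument (Helmbold et al., 2000).

**Hardness of learning with noise.** Chen et al. (2020) and Diakonikolas and Kane (2022) prove statistical query lower bounds for halfspaces with Massart noise. Diakonikolas et al. (2022) prove hardness from subexponential Learning with Errors (LWE). Lemma D.1 is a discrete version of their rejection-sampling construction, with the explicit margin we need. The idea of mixing periodic patterns with different periods comes from these last two papers. Our instances have no label noise. The new step is to show that any unobserved edge can simulate it.

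Diakonikolas et al. (2024) study bandits whose mean rewards follow a linear ranking, and note that noiseless rankings reduce to linear classification. Our result shows that this reduction depends on observing comparisons within a round. Brukhim et al. (2025) prove hardness of bandit learning for specially constructed reward classes.

**Perceptron methods.** Our algorithm uses Perceptron updates with forced exploration, as in Kakade et al. (2008). Its kernel variant adapts the use of Newman's (1964) rational approximation by Klivans and Servedio (2008) and Beygelzimer et al. (2019).

## 2 Decision-focused learning without a nuisance model

Let $\mathcal W\subset\mathbb R^d$ be a compact set whose convex hull is a polytope with $K\ge2$ vertices. At time $t$ the learner observes $x_t\in\mathbb R^{d_x}$, chooses $w_t\in\mathcal W$, and pays $c_t^\top w_t$. Unless stated otherwise, the pairs $(x_t,c_t)$ are i.i.d. from an unknown distribution $\mathcal D$. We normalize $\|x\|\le1$, $\|c\|\le1$ and $\|w\|\le1/2$.

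**Assumption 1 (Feedback structure).** The learner observes $v_t=H(w_t)c_t$, where $H$ is known and $w\in\operatorname{row}H(w)$ for every $w\in\mathcal W$. The set $\bigcup_w\operatorname{row}H(w)$ is closed.

The first sentence is the model of Benslimane et al. It makes $c_t^\top w_t$ a function of $(w_t,v_t)$, and it includes:

- **Full feedback:** $H(w)=I$.
- **Bandit feedback:** $H(w)=w^\top$.
- **Semi-bandit feedback:** $H(w)=\operatorname{diag}(w)$, for rescaled binary decisions.

Closedness is automatic when $\mathcal W$ is finite. It also holds for bandit feedback on a polytope.

Let $w^\star(\hat c)$ be a vertex minimizing $\hat c^\top w$, and define
$$\operatorname{gap}_c(w)=c^\top w-\min_{w'\in\mathcal W}c^\top w',\qquad \operatorname{Regret}_T=\sum_{t=1}^T\operatorname{gap}_{c_t}(w_t).$$

We use a strong and a weak notion of a linear model that makes the right decisions. Let $B\ge2$.

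- $\mathcal D$ is **$B$-ranked** if some $\Theta$ with $\|\Theta\|_F\le B$ satisfies, almost surely and for all vertices $a,b$,
$$c^\top(a-b)>0\ \Longrightarrow\ (\Theta x)^\top(a-b)\ge1.$$
- $\mathcal D$ is **$B$-separable** if, for some $\Theta$ with $\|\Theta\|_F\le B$, almost surely every vertex $a$ with $\operatorname{gap}_{\Theta x}(a)<1$ has $\operatorname{gap}_c(a)=0$.

Ranked distributions are separable. In both cases $w^\star(\Theta x)$ is almost surely optimal, so our expected regret equals the usual regret defined through $\mathbb E[c\mid x]$. If $\mathcal D$ is ranked and optimal decisions are unique, then $\hat c=\Theta x$ also has zero SPO+ loss:
$$\max_{w\in\mathcal W}\,(c-2\hat c)^\top\big(w-w^\star(c)\big)=0 .$$

The pair $(\mathcal W,H)$ is fixed, and unspecified constants may depend on it. A learner knows $d_x$, $B$ and $T$. It is *efficient* if its worst-case running time is polynomial in them. For finite $\mathcal W$ we take the data to be rational, and the constructions can be made discrete. For infinite $\mathcal W$ we take $H$ to be efficiently computable and, as is customary with Gaussian samples, ignore rounding to polynomial precision.

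### 2.1 Edge visibility

An edge $[a,b]$ of $\operatorname{conv}\mathcal W$ is *visible from* $w\in\mathcal W$ if $a-b\in\operatorname{row}H(w)$. Playing $w$ then reveals $c^\top(a-b)$. We call $(\mathcal W,H)$

- **local** if every edge is visible from both its endpoints;
- **visible** if every edge is visible from some decision;
- **blind** if some edge is visible from no decision.

To see why blindness matters, take two decisions, each revealing only its own cost. In one environment the cost pair is $(1,2)$ or $(3,4)$, with equal probability. In another it is $(1,4)$ or $(3,2)$. The feedback has the same law in both. Yet the first decision is always optimal in one environment, and optimal only half the time in the other. Noiseless data can therefore look exactly like noisy data. Lemma C.1 produces such a pair at every unobserved edge.

### 2.2 The edge-probing algorithm

Write $b\sim a$ for adjacent vertices, and let $\Delta$ be the maximum degree of a vertex. Let $\kappa$ be the least constant such that, for all $c$ and all vertices $a$,
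$$\operatorname{gap}_c(a)\le\kappa\sum_{b\sim a}\big(c^\top(a-b)\big)_+ .\tag{1}$$
It is finite because the edges at $a$ generate the cone of feasible directions.

The algorithm uses features $\psi(x,a,b)$ and a decision rule $a(\omega,x)$ satisfying
$$\langle\omega,\psi(x,a(\omega,x),b)\rangle\le0\quad\text{for all }b\sim a(\omega,x).\tag{2}$$
The *linear variant* is a predict-then-optimize policy: $\omega$ is a matrix, $a(\omega,x)=w^\star(\omega x)$, and $\psi(x,a,b)=(a-b)x^\top$. The *kernel variant* is defined in Appendix A.

**Algorithm 1 (Edge probing).** Fix $\gamma\in(0,1]$ and set $\omega_1=0$. For $t=1,\dots,T$:

1. Observe $x_t$ and compute $a_t=a(\omega_t,x_t)$.
2. Select at most one neighbor of $a_t$, each with probability $\gamma/\Delta$.
3. If none is selected, play $a_t$ and set $\omega_{t+1}=\omega_t$.
4. If $b$ is selected, play a decision from which $[a_t,b]$ is visible, using $a_t$ when possible. Compute $g_t=(c_t^\top(a_t-b))_+$ and set $\omega_{t+1}=\omega_t+g_t\psi(x_t,a_t,b)$.

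### 2.3 Regret results

**Assumption 2 (LWE).** There are a modulus $q$ with $n^5\le q\le\operatorname{poly}(n)$ and an error distribution on integers of magnitude at most $n^2$ with the following property. Draw $s$ uniformly from $\{\pm1\}^n$. A *planted* sample is $(u,\ s^\top u+\varepsilon\bmod q)$, with $u$ uniform in $\mathbb Z_q^n$ and a fresh error $\varepsilon$. A *null* sample is uniform in $\mathbb Z_q^{n+1}$.

- *Standard form:* no polynomial-time algorithm distinguishes a stream of planted samples from a stream of null samples with non-negligible advantage.
- *Strong form:* for some $\vartheta>1/2$ and all large $n$, algorithms running in time $2^{n^\vartheta}$ have advantage at most $2^{-n^\vartheta}$.

The standard form follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Micciancio, 2018). The strong form is a subexponential assumption of the kind used by Diakonikolas et al. (2022).

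Let $\rho_{\rm stat}$ be the infimum of those $\rho\ge0$ for which some learner has expected regret at most $\operatorname{poly}(d_x,B)\,T^\rho$ on all $B$-ranked distributions. Define $\rho_{\rm comp}$ in the same way for efficient learners.

**Theorem 2.1 (Classification).** *Under Assumption 1, the exponents for finite $\mathcal W$ are:*

| Feedback structure | $\rho_{\rm stat}$ | $\rho_{\rm comp}$ |
|---|---|---|
| Local | $0$ | $0$ |
| Visible, not local | $1/2$ | $1/2$ |
| Blind | $1/2$ | $1$ |

*For infinite $\mathcal W$, always $\rho_{\rm stat}\le1/2$. Moreover, $\rho_{\rm comp}\le1/2$ if the structure is visible, and $\rho_{\rm comp}=1$ if it is blind. The assertions $\rho_{\rm comp}=1$ use the standard form of Assumption 2. All others are unconditional.*

The next two theorems give the quantitative statements. Define
$$\ell_{\rm edge}(\hat c,c)=\max_a\sum_{b\sim a}\big(c^\top(a-b)\big)_+\big(1-\hat c^\top(a-b)\big)_+,\qquad \ell_{\rm mar}(\hat c,c)=\max_{a:\ \operatorname{gap}_{\hat c}(a)<1}\operatorname{gap}_c(a),$$
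with maxima over vertices. Let $L_{\rm edge}$ and $L_{\rm mar}$ be the minima of $\sum_t\ell(\Theta x_t,c_t)$ over $\|\Theta\|_F\le B$ for the two losses. They vanish on ranked and separable data, respectively.

**Theorem 2.2 (Visible feedback).** *Suppose $(\mathcal W,H)$ is visible. Both variants of Algorithm 1 are efficient. For a choice of $\gamma$ depending on $B$ and $T$, they satisfy the following on every fixed sequence $(x_t,c_t)_{t\le T}$.*

*(i) The linear variant has*
$$\mathbb E\operatorname{Regret}_T\le2\kappa L_{\rm edge}+2B\sqrt{\kappa\Delta T}.$$
*For local structures, the last term can be replaced by $\kappa\Delta B^2$.*

*(ii) The kernel variant has*
$$\mathbb E\operatorname{Regret}_T\le B^{O(\log B)}\big(L_{\rm mar}+\sqrt T\big).$$
*For local structures, $\sqrt T$ can be replaced by $1$.*

**Theorem 2.3 (Blind feedback).** *Suppose $(\mathcal W,H)$ is blind. In each case below there are a vertex $a$ and, for all large $n$, a family $(\mathcal D_s)_{s\in\{\pm1\}^n}$ of $B$-ranked distributions with unique optimal decisions. With $s$ uniform, every efficient learner with horizon $T\le\operatorname{poly}(d_x,B)$ satisfies*
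$$\mathbb E\sum_{t=1}^Tc_t^\top w_t\ \ge\ \mathbb E\sum_{t=1}^Tc_t^\top a-o(1),\qquad \mathbb E\operatorname{Regret}_T\ge\epsilon_nT-o(1).\tag{3}$$

*(i) Under the standard form of Assumption 2, one can take $d_x,B\le\operatorname{poly}(n)$ and $\epsilon_n=\Omega(n^{-5})$. Under the strong form, (3) holds for this family whenever the horizon and total running time are at most $2^{\sqrt n}$.*

*(ii) If $\mathcal W$ is finite and the strong form holds, one can take $d_x,B\le n^{O(\sqrt n)}$ and $\epsilon_n$ equal to a positive constant depending only on $(\mathcal W,H)$.*

With full feedback, the same distributions admit an efficient learner whose regret is bounded independently of $T$. The boundary also does not depend on which of our two notions of a correct model is used.

**Corollary 2.4.** *Assume the strong form of Assumption 2. The structure $(\mathcal W,H)$ is visible if and only if, for some $\rho<1$, an efficient learner has expected regret at most $\exp(\operatorname{polylog}(d_xB))\,T^\rho$ on all $B$-separable distributions.*

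**Scope of the analysis.** The lower bounds are worst-case over distributions, and do not predict failure on a particular data set. The constant in Theorem 2.3(ii) can be very small for large $\mathcal W$. We do not know whether the factor $B^{O(\log B)}$ in Theorem 2.2(ii) can be made polynomial. For infinite visible structures, we do not classify the exponents below $1/2$.

## 3 Benchmark problems

We classify the feasible sets used by Benslimane et al., allowing arbitrary bounded cost vectors.

**Bandit feedback.** Suppose the affine hull of $\mathcal W$ does not contain the origin. Then no $w\in\mathcal W$ is parallel to an edge, so the structure is blind. All four benchmarks have an equality constraint with nonzero right-hand side, so all four are blind.

Under semi-bandit feedback, $[a,b]$ is visible exactly when some feasible decision contains the symmetric difference of $a$ and $b$. This gives the following.

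**Top-$k$ selection.** Let $1\le k<d$. Edges exchange one item for another. For $k\ge2$, some selection contains both items, although neither endpoint does. The exponent is therefore $1/2$. For $k=1$ the structure is blind.

More generally, the bases of a matroid give a visible structure exactly when no two elements are parallel. This includes spanning trees of simple graphs. For matroids $\Delta\le d^2$, and bijective basis exchange (Brualdi, 1969) gives $\kappa\le1$. Theorem 2.2(i) is then polynomial in $d$ as well.

**Shortest path.** Two source–destination paths in a directed acyclic graph leave their first point of divergence by different arcs. No path uses both arcs, so the structure is blind.

**Combinatorial pricing.** Two distinct decisions give some product different prices. No feasible decision posts both, so the structure is blind.

**Energy scheduling.** Two distinct schedules give some task different machine–start-time pairs. No feasible schedule uses both, so the structure is blind.

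Thus seven of the eight combinations of benchmark and partial-feedback mode are intractable in the sense of Theorem 2.3.

## 4 Conclusion

Under partial feedback, a simple model that makes perfect decisions does not ensure efficient learning. The learner must also be able to compare each pair of adjacent decisions within a single round. Without this ability, any efficient guarantee of sublinear regret needs further assumptions, such as a learnable nuisance model.

The result also suggests a remedy. Occasionally evaluating two adjacent decisions on the same cost realization supplies the quantity $g_t$, and so makes Algorithm 1 available on every polytope.

---

**Organization.** Appendix A proves Theorem 2.2, and Appendix B gives the statistical bounds. Appendices C and D contain the two ingredients of the hardness proof. Appendix E combines them and proves the classification.

## A Regret analysis of edge probing

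**Lemma A.1.** *Suppose (2) holds and $\|\omega^\star\|\sup\|\psi\|\le N$. Put*
$$L=\sum_t\max_a\sum_{b\sim a}\big(c_t^\top(a-b)\big)_+\big(1-\langle\omega^\star,\psi(x_t,a,b)\rangle\big)_+.$$
*With $\gamma=\min\{1,N\sqrt{\kappa\Delta/T}\}$, the expected regret is at most $2\kappa L+2N\sqrt{\kappa\Delta T}$. For a local structure and $\gamma=1$, it is at most $2\kappa L+\kappa\Delta N^2$.*

*Proof.* Set $g_t=0$ on rounds without a probe, and let $G=\mathbb E\sum_t\sum_{b\sim a_t}(c_t^\top(a_t-b))_+$. The sampling rule gives
$$\mathbb E\sum_tg_t=\frac{\gamma G}\Delta,\qquad \mathbb E\langle\omega^\star,\omega_{T+1}\rangle\ge\frac\gamma\Delta(G-L).$$
By (2) and $0\le g_t\le1$, we have $\|\omega_{T+1}\|^2\le\sup\|\psi\|^2\sum_tg_t$. The Cauchy–Schwarz and Jensen inequalities now give
$$G-L\le\sqrt{GN^2\Delta/\gamma}\le\frac G2+\frac{N^2\Delta}{2\gamma}.$$
Hence $G\le2L+N^2\Delta/\gamma$.

By (1), the expected regret is at most $\kappa G+\gamma T$. For a local structure $w_t=a_t$ always, so the term $\gamma T$ is absent. Substituting $\gamma$ proves both claims. If $N\sqrt{\kappa\Delta/T}>1$, the first bound exceeds $T$ and is trivial. ∎

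**Proof of Theorem 2.2.** Part (i) is Lemma A.1 with $\omega^\star=\Theta$ and $N=B$.

For part (ii), let $I=\lfloor\log_2B\rfloor$, let $r$ be the least integer with $9^r\ge2\,K!$, and put $m=r(I+1)K(K-1)$. The kernel variant keeps one weight vector $\omega_a$ per vertex and uses
$$\phi(x)=(1,x)^{\otimes m},\qquad a(\omega,x)\in\arg\max_a\langle\omega_a,\phi(x)\rangle,\qquad \psi(x,a,b)=(\mathbf 1/K-\mathbf e_a)\otimes\phi(x).$$
Condition (2) holds because an average is at most a maximum. Also $\|\psi\|\le2^{m/2}$. The algorithm needs only the kernel values $(1+x_t^\top x_{t'})^m$, so it is efficient.

*The comparator.* Define $F(z)=\prod_{j=0}^I(1+2^{-j}z)^{2r}\ge0$. For $z\ge0$ we have $F(z)\ge\max\{1,F(-z)\}$. For $1\le z\le B$, some $2^{-j}z$ lies in $[1,2]$, so $F(-z)\le9^{-r}F(z)$.

Let $\Theta$ attain $L_{\rm mar}$. For each ordering $\pi$ of the vertices, put
$$Q_\pi(x)=\prod_{i<j}F\big((\Theta x)^\top(\pi_j-\pi_i)\big),\qquad P_a=\sum_{\pi:\ \pi_1=a}Q_\pi .$$
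An ordering by increasing predicted cost maximizes the factor of every pair of vertices. Its value $Q^\star$ is at least $1$. If $\operatorname{gap}_{\Theta x}(a)\ge1$, every ordering that starts with $a$ loses a factor of at least $9^r$ on some pair. Hence $P_a\le(K-1)!\,9^{-r}Q^\star\le Q^\star/(2K)$, and
$$2K\Big(\frac1K\sum_{a'}P_{a'}(x)-P_a(x)\Big)\ge Q^\star\ge1.\tag{4}$$

Each $Q_\pi$ is a product of $m$ affine forms whose coefficient vectors have norm at most $1+B$. So there is $\omega^\star$ with $\langle\omega_a^\star,\phi(x)\rangle=2KP_a(x)$ and $\|\omega^\star\|\le2K\,K!\,(1+B)^m$. We may therefore take $N=B^{O(\log B)}$.

By (4), only vertices with $\operatorname{gap}_{\Theta x_t}(a)<1$ contribute to $L$. Since $c^\top(a-b)\le\operatorname{gap}_c(a)$, we get $L\le\Delta(1+N)L_{\rm mar}$. Lemma A.1 completes the proof. ∎

## B Statistical regret bounds

Both of our lower bounds use costs for which only the endpoints of one edge can be optimal.

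**Lemma B.1 (Isolating an edge).** *Let $[a,b]$ be an edge and $e=a-b$. There are a constant $C$ and a ball $\mathcal C$ inside the unit ball, with center $c_0\perp e$ and radius $r_0>0$, such that:*

*(i) For $c\in\mathcal C$, the unique optimal decision is $a$ if $c^\top e<0$, and $b$ if $c^\top e>0$.*

*(ii) Suppose that almost surely $c\in\mathcal C$, the first coordinate $x^{(1)}$ of $x$ equals $1/2$, and $\operatorname{sign}(c^\top e)\,\theta^\top x\ge1$. Then the distribution is $C\|\theta\|$-ranked.*

*Proof.* The costs whose optimal face is exactly $[a,b]$ form a nonempty relatively open cone in $e^\perp$. Choose $c_0$ in this cone, with $\|c_0\|\le1/2$, so that $c_0^\top f\ne0$ for every difference $f$ of vertices that is not parallel to $e$. This excludes only finitely many proper subspaces of $e^\perp$. Choose $r_0\le1/2$ so that each such $c^\top f$ keeps its sign on $\mathcal C$. Every other vertex is then worse than both $a$ and $b$, which proves (i).

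For (ii), note that $\|\theta\|\ge1$, and set
$$\Theta x=C_1\|\theta\|\,x^{(1)}c_0+C_2(\theta^\top x)\,e .$$
A large constant $C_2$ gives the correct sign, with margin $1$, on all vertex differences parallel to $e$. Since $|\theta^\top x|\le\|\theta\|$, a sufficiently larger constant $C_1$ does the same for all other differences. ∎

**Proposition B.2.** *(i) For every structure, some learner has expected regret $O(\sqrt{d_xT\log B})$ on all $B$-separable distributions.*

*(ii) If $\mathcal W$ is finite and the structure is not local, every learner has expected regret $\Omega(\sqrt T)$ on some $O(1)$-ranked distribution with $d_x=O(\log(2T))$.*

*Proof.* (i) Take a $1/2$-net of the Frobenius ball of radius $B$, of size at most $(1+4B)^{dd_x}$. Let $\Theta'$ be a net point closest to $\Theta$. Then $\operatorname{gap}_{\Theta x}(w^\star(\Theta'x))\le1/2$, so the policy $x\mapsto w^\star(\Theta'x)$ is almost surely optimal.

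With $K$ actions, $N$ policies and bounded bandit losses, Exp4 has expected regret $O(\sqrt{KT\log N})$ against the best policy (Auer et al., 2002). Apply it to the vertices and the net.

(ii) Choose an edge $[a,b]$ that is not visible from $a$, and $h\in\ker H(a)$ with $h^\top e=1$. For a small constant $\sigma>0$, the costs $c^\pm=c_0\pm\sigma h$ lie in $\mathcal C$ and give the same feedback at $a$. Since $\mathcal W$ is finite, there is a constant $\Gamma>0$ with $\operatorname{gap}_{c^+}(a)\ge\Gamma$ and $\operatorname{gap}_{c^-}(w)\ge\Gamma$ for all $w\ne a$.

Let $N=\lceil\sqrt T\rceil$. Take unit vectors $u_1,\dots,u_N$ in dimension $O(\log(2N))$ with pairwise inner products at most $1/2$. Contexts are uniform on the points $(1/2,u_i/2)$. Under $\mathcal D_0$ the cost is always $c^-$. Under $\mathcal D_i$ it is $c^+$ at context $i$ and $c^-$ elsewhere. Lemma B.1(ii), with $\theta=(-2,0)$ or $\theta=(-6,8u_i)$, shows that all these distributions are $O(1)$-ranked.

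Run the learner on $\mathcal D_0$. Let $S$ be the set of contexts at which it ever plays a decision other than $a$. If $\mathbb E|S|>N/8$, its expected regret exceeds $\Gamma N/8$.

Otherwise, let $n_i$ count the occurrences of context $i$. Since $\mathbb E\sum_in_i^2\le2T^2/N$, Cauchy–Schwarz gives $\mathbb E\sum_{i\in S}n_i\le T/2$. Couple the runs by using the same contexts and internal randomness. For $i\notin S$, the run on $\mathcal D_i$ coincides with the run on $\mathcal D_0$ and has regret at least $\Gamma n_i$. Averaging over $i$ gives expected regret at least $\Gamma T/(2N)$. ∎

## C Indistinguishable cost distributions

From now on, $[a,b]$ is an edge visible from no decision, and $e,c_0,r_0,\mathcal C$ are as in Lemma B.1. The next lemma shows that a cost distribution under which $b$ is sometimes optimal can be imitated by one under which $a$ is always optimal.

**Lemma C.1.** *There are distributions $\mu_0,\mu_1$ on $\{c\in\mathcal C:c^\top e<0\}$ and $\nu$ on $\{c\in\mathcal C:c^\top e\ge\Gamma\}$ such that*
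$$\mu_1\qquad\text{and}\qquad(1-p)\mu_0+p\nu$$
*have the same mean and, for every $w\in\mathcal W$, their images under $H(w)$ are within total variation distance $\delta$. The parameters can be chosen as follows.*

*(i) If $\mathcal W$ is finite, $p$ and $\Gamma$ are positive constants and $\delta=0$.*

*(ii) In general, for every $n\ge12$, one can take $p=1/n$, $\Gamma=\Omega(n^{-5/2})$ and $\delta=2^{-n}$.*

*Proof.* (i) We use a switching component from discrete tomography (Herman and Kuba, 1999), placed so that exactly one of its points has $c^\top e>0$.

Index the decisions by $i=1,\dots,N$, and let $H_i$ be their feedback matrices. Since $e\notin\operatorname{row}H_i$, there is $h_i\in\ker H_i$ with $h_i^\top e=1$. For $S\subseteq\{1,\dots,N\}$ put
$$c_S=c_0+\sigma\Big(\frac e{2\|e\|^2}-\sum_{i\in S}h_i\Big),$$
where $\sigma>0$ is small enough that all these points lie in $\mathcal C$. Then $c_S^\top e=\sigma(1/2-|S|)$.

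Let $\nu$ be the point mass at $c_\emptyset$. Let $\mu_0$ be the law of $c_S$ for a uniform nonempty set of even size, and $\mu_1$ its law for a uniform set of odd size. Take $p=2^{1-N}$ and $\Gamma=\sigma/2$. The mixture $(1-p)\mu_0+p\nu$ then corresponds to a uniform set of even size.

Toggling $i$ is a bijection between even and odd sets that preserves $H_ic_S$. So the feedback laws agree. Since $N\ge2$, each index lies in half of the sets of each parity, so the means agree too.

(ii) *Reduction to one dimension.* Let $\hat e=e/\|e\|$. By closedness,
$$\alpha=\inf_w\operatorname{dist}(\hat e,\operatorname{row}H(w))\in(0,1].$$
Let $h_w$ be the projection of $\hat e$ onto $\ker H(w)$, divided by its squared norm. Then $h_w^\top\hat e=1$ and $\|h_w\|\le1/\alpha$. The vector $f_w=\alpha(\hat e-h_w)$ therefore lies in $e^\perp$, has norm at most $1$, and satisfies $H(w)f_w=\alpha H(w)\hat e$.

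Let $Z$ be standard Gaussian on $e^\perp$, and let $\xi\in[-1,1]$ be independent of $Z$. Consider
$$c=c_0+\sigma(Z+\alpha\xi\hat e).\tag{5}$$
The feedback $H(w)c$ is a function of $Z+\xi f_w$. In that vector, only the coordinate along $f_w$ depends on $\xi$.

*Moment matching.* We use the standard Hermite comparison of Gaussian mixtures (see Wu and Yang, 2020). Relative to $N(0,1)$, that coordinate has density
$$\sum_{j\ge0}\|f_w\|^j\,\mathbb E[\xi^j]\,\mathrm{He}_j/j!,$$
where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. If two choices of $\xi$ share all moments of order below $n$, their feedback laws are therefore within total variation distance
$$\frac12\Big(\sum_{j\ge n}\frac4{j!}\Big)^{1/2}\le\sqrt{2/n!}\,.$$

Take $\xi=\frac12\big(\cos A-\cos^2\frac\pi{2n}\big)$. Let $A$ be uniform either on $\{2j\pi/n\}_{0\le j<n}$ or on $\{(2j+1)\pi/n\}_{0\le j<n}$. In both cases $\mathbb E\exp(\mathrm i\,lA)=0$ for integers $0<|l|<n$, so the required moments agree.

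At $A=0$ we have $\xi=\frac12\sin^2\frac\pi{2n}\ge1/(2n^2)$. At all other nodes, $\cos A\le\cos(\pi/n)$ and hence $\xi<0$.

*Truncation.* Condition $Z$ on $\|Z\|\le\sqrt d+\sqrt{2n}$. This keeps its mean zero and changes each law by at most $\exp(-n)$. Set $\sigma=r_0/(\sqrt d+\sqrt{2n}+1)$, so that $c\in\mathcal C$.

Let $\nu$ and $\mu_0$ be the laws of (5) on the first grid, conditioned on $A=0$ and on $A\ne0$. Let $\mu_1$ be its law on the second grid. Then $p=1/n$, and we may take $\Gamma=\sigma\alpha\|e\|/(2n^2)$. The means agree, and the distance is at most $2\exp(-n)+\sqrt{2/n!}\le2^{-n}$. ∎

## D Hiding a halfspace with LWE

Throughout this appendix $n$ is large, and $(R,J)$ is either $(n,1)$ or $(1,\lceil\sqrt n\rceil)$.

**Lemma D.1.** *Let $1/n\le p<1$ be rational. There is a sampler that turns the samples of Assumption 2 into i.i.d. pairs $(x,\ell)$, in expected time $n^{O(J)}$ per pair. Here $\ell\in\{0,1\}$, $\|x\|\le1$, $x^{(1)}=1/2$ and $d_x\le n^{O(J)}$. Write $\eta(x)=\Pr(\ell=1\mid x)$.*

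*(i) On null samples, $\ell$ is independent of $x$, and $\Pr(\ell=1)\le p$.*

*(ii) On planted samples with any secret $s$, there is $\theta$ with $\|\theta\|\le n^{O(J)}$ and $|\theta^\top x|\ge1$ almost surely. Moreover,*
$$\eta(x)=1\ \text{ if }\theta^\top x\ge1,\qquad\eta(x)\le p\ \text{ if }\theta^\top x\le-1,\qquad\Pr(\theta^\top x\ge1)=\Omega\Big(\frac{pJ}{R\sqrt n}\Big).$$

*Proof.* Put $M=100nRJ$ and $M'=M+M/J$, so that $M'\le2M\le200n^2$. Define
$$\mathcal Z=\{-qMR,\dots,qMR-1\}^n,\qquad\tau(z)=s^\top z/q .$$
On $\mathcal Z$ we have $|\tau|\le nMR$. Let $k(z)$ be an integer nearest to $\tau(z)$.

**Step 1: changing the period.** Fix an integer $m\in[M,M']$ and put $R_m=\lceil MR/m\rceil$. The procedure $\mathrm{Lift}(m)$ takes a sample $(u,\beta)$, with entries in $\{0,\dots,q-1\}$, and forms
$$z=mu+u'+qm\,u''.$$
Here $u'$ is uniform on $\{0,\dots,m-1\}^n$ and $u''$ is uniform on $\{-R_m,\dots,R_m-1\}^n$. It repeats with fresh samples until $z\in\mathcal Z$, and returns $z$ and $\varphi=m\beta/q$.

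Each proposal is uniform on a box containing $\mathcal Z$, so the returned $z$ is uniform on $\mathcal Z$. A proposal succeeds with probability $(MR/(mR_m))^n$. This is at least $\exp(-2)$ for the first parameter choice, and at least $\exp(-\sqrt n)$ for the second.

On null samples, $\beta$ is uniform and independent of $z$. On planted samples, $\varphi-\tau(z)\equiv(m\varepsilon-s^\top u')/q\pmod m$, so
$$\operatorname{dist}\big(\varphi-\tau(z),\,m\mathbb Z\big)\le m(n^2+n)/q\le1/16.\tag{6}$$

**Step 2: the uncovered integers.** Say that $m$ *covers* an integer $k$ if $\operatorname{dist}(k/m,\mathbb Z)\ge1/4$. This depends only on $k$ modulo $m$. Let $U$ be the set of integers $|k|\le nMR$ covered by no $m\in\{M,\dots,M'\}$. A *random period* is $M$, $M'$, or a uniform element of $\{M,\dots,M'\}$, each with probability $1/3$. We claim:

- (a) If $|k|\le nMR$ and $k\notin U$, a random period covers $k$ with probability at least $1/84$.
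- (b) $U$ is a union of at most $2J$ intervals of consecutive integers.
- (c) $U$ contains at least $JM/256$ integers of magnitude at most $JM/8$.

Since $0\in U$ and covering is symmetric in $k$, take $k>0$. Put $h=k/M^2\le1/100$. As $m$ decreases from $M'$ to $M$, the ratio $k/m$ increases in steps of size between $h/4$ and $h$.

If $M$ or $M'$ covers $k$, then (a) holds. Otherwise $k/M'$ and $k/M$ are at distance less than $1/4$ from integers $j\le j'$. If $j=j'$, then $k\in U$. If $j<j'$, each interval $[i+1/4,i+3/4]$ with $j\le i<j'$ contains at least $1/(4h)$ of the ratios. The total number of ratios is at most
$$4(j'-j+1/2)/h+1\le7(j'-j)/h.$$
So at least a fraction $1/28$ of the periods cover $k$, which proves (a).

This also shows that a positive $k\le nMR$ lies in $U$ exactly when $M'(j-1/4)<k<M(j+1/4)$ for some $j\ge0$. That forces $jM/J<3M/4$, so $j<J$. This proves (b).

For (c), take integers $j,k$ with $|j|\le J/16$ and $|k-jM|\le M/16$. There are at least $JM/256$ such values of $k$, and each has $|k|\le JM/8$. For every period $m$,
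$$|k/m-j|\le\frac{|k|}{JM}+\frac1{16}\le\frac3{16},$$
so $k\in U$.

**Step 3: the sampler.** Let $\lambda=p/100$. One trial proceeds as follows.

- With probability $\lambda$, set $\ell=1$ and run $\mathrm{Lift}(M)$. Accept if $\operatorname{dist}(\varphi,\mathbb Z)\le1/8$.
- Otherwise set $\ell=0$, draw a random period $m$, and run $\mathrm{Lift}(m)$. Accept if $\varphi$ is within $1/4$ of an integer covered by $m$.

The sampler keeps $(z,\ell)$ from the first accepted trial. Within a trial, $z$ is uniform on $\mathcal Z$ and independent of $(\ell,m)$.

On null samples, $z$ is independent of $(\ell,m,\beta)$, so the output label is independent of $z$. At least $m/4$ residues modulo $m$ are covered. For each, at least $q/(4m)$ values of $\beta$ put $\varphi$ within $1/4$ of it. So a trial with label $0$ is accepted with probability at least $1/16$. Hence $\Pr(\ell=1)\le16\lambda/(1-\lambda)\le p$. This proves (i), as $x$ will be a function of $z$.

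**Step 4: planted samples.** By (6), every accepted $z$ satisfies
$$\operatorname{dist}(\tau(z),\mathbb Z)\le5/16.\tag{7}$$
If $z$ is accepted with label $0$, then (6) also shows that $m$ covers $k(z)$. So the label is always $1$ when $k(z)\in U$.

Suppose that $k(z)\notin U$ and that $z$ can be accepted with label $1$. Then $\operatorname{dist}(\tau(z),\mathbb Z)\le3/16$. By (6), a trial with label $0$ that draws this $z$ is accepted whenever $m$ covers $k(z)$. Claim (a) and Bayes' rule give
$$\Pr(\ell=1\mid z)\le84\lambda/(1-\lambda)\le p .$$

A trial with label $1$ and $\operatorname{dist}(\tau(z),U)\le1/16$ is always accepted. To bound the probability of this event, add independent uniform $[0,1)$ variables to the coordinates of a uniform $z\in\mathcal Z$. This moves $\tau$ by at most $n/q\le1/32$. The new value is distributed as $MR$ times a sum of $n$ independent uniform $[-1,1]$ variables.

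By the local central limit theorem, its density is $\Omega(1/(MR\sqrt n))$ on $[-MR\sqrt n,MR\sqrt n]$. This range contains the intervals of radius $1/32$ around the integers in (c). So a single trial is accepted with $k(z)\in U$ with probability $\Omega(pJ/(R\sqrt n))$. This bounds from below both the acceptance probability and the probability that the output has $k(z)\in U$.

**Step 5: the context.** Let $\tau_1<\dots<\tau_D$ be the half-integers that bound the maximal intervals of $U$. By (b), $D\le4J$, and $D$ is even. The set $U$ does not depend on $s$. By (7), on accepted points the polynomial
$$-(16/3)^D\prod_{i=1}^D\big(\tau(z)-\tau_i\big)\tag{8}$$
is at least $1$ when $k(z)\in U$, and at most $-1$ otherwise.

Output the context
$$x=\big(\tfrac12,\ \tfrac12\zeta^{\otimes D}\big),\qquad\text{where }\ \zeta=\Big(\frac12,\ \frac z{2nqMR}\Big).$$
Then $\|x\|\le1$, and $x$ determines $z$. Each factor $\tau(z)-\tau_i$ is a linear form in $\zeta$ with coefficient norm $\operatorname{poly}(n)$. So (8) equals $\theta^\top x$ for some $\theta$ with $\|\theta\|\le n^{O(J)}$. This proves (ii). The running time follows from the acceptance probabilities above. ∎

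## E Hardness and the classification

**Proof of Theorem 2.3.** For part (i), use Lemma C.1(ii) and $(R,J)=(n,1)$. For part (ii), use Lemma C.1(i) and $(R,J)=(1,\lceil\sqrt n\rceil)$. Apply Lemma D.1 with the resulting $p$.

*The instance.* Under $\mathcal D_s$, the context has the planted law of Lemma D.1, and
$$c\mid x\ \sim\ \begin{cases}\nu,&\theta^\top x\ge1,\\[2pt] \big(1-\frac{\eta(x)}p\big)\mu_0+\frac{\eta(x)}p\,\mu_1,&\theta^\top x\le-1.\end{cases}$$
Then $\operatorname{sign}(c^\top e)\,\theta^\top x\ge1$ almost surely. By Lemma B.1, optimal decisions are unique and $\mathcal D_s$ is $B$-ranked, with $B=n^{O(J)}$ independent of $s$. Also
$$\mathbb E\operatorname{gap}_c(a)\ge\Gamma\Pr(\theta^\top x\ge1)\ge\epsilon_n,\qquad\epsilon_n=\Omega\Big(\frac{\Gamma pJ}{R\sqrt n}\Big).\tag{9}$$
This is $\Omega(n^{-5})$ in part (i) and $\Omega(1)$ in part (ii).

*The simulation.* A distinguisher does not know $s$, but it can reproduce the feedback of $\mathcal D_s$. In round $t$ it draws $(x_t,\ell_t)$ by Lemma D.1. It draws $\tilde c_t$ from $\nu$ if $\ell_t=1$, and from $\mu_0$ otherwise. It gives the learner $x_t$, receives $w_t$, and returns $H(w_t)\tilde c_t$. Finally it outputs $1$ with probability $(1+Y)/2$, where
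$$Y=\frac1T\sum_{t=1}^T\tilde c_t^\top(w_t-a)\in[-1,1].$$

*Null samples.* Here $\tilde c_t$ is independent of $w_t$. Since $\Pr(\ell_t=1)\le p$, Lemma C.1 shows that the mean of $\tilde c_t$ is a convex combination of the means of $\mu_0$ and $\mu_1$. By Lemma B.1(i), $a$ is optimal for this mean. Hence $\mathbb E_{\rm null}Y\ge0$.

*Planted samples.* If $\theta^\top x\ge1$, both $c$ and $\tilde c$ have conditional law $\nu$. Otherwise $\tilde c$ has conditional law
$$(1-\eta)\mu_0+\eta\nu=\Big(1-\frac\eta p\Big)\mu_0+\frac\eta p\big[(1-p)\mu_0+p\nu\big].$$
By Lemma C.1, given $x$, the vectors $c$ and $\tilde c$ have the same mean. Their feedback laws are within distance $\delta$ for every decision.

Couple the simulation with a run on $\mathcal D_s$, round by round. The transcripts $(x_t,w_t,v_t)_{t\le T}$ differ with probability at most $T\delta$. By Assumption 1, the learner's total cost is a function of the transcript, and it lies in $[-T/2,T/2]$. The cost of $a$ has the same expectation in both runs. Averaging over $s$ gives
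$$\mathbb E\sum_tc_t^\top(w_t-a)\ \ge\ T\,\mathbb E_{\rm planted}Y-T^2\delta.\tag{10}$$

*Applying LWE.* Each rejection loop succeeds with probability at least $n^{-O(J)}$ per attempt. Cut off every loop after $n^{O(J)}$ attempts, with a large enough constant. In the stated ranges of $T$, this changes the distinguisher's output with probability at most $2^{-n}$. Its running time is then that of the learner, with polynomial overhead, plus $Tn^{O(J)}$.

If its advantage is $\mathrm{Adv}$, then $\mathbb E_{\rm planted}Y\ge-2\,\mathrm{Adv}-O(2^{-n})$. In the first assertion of part (i), the running time is polynomial, so $\mathrm{Adv}$ is negligible. In the other assertions, the running time and horizon are $2^{O(\sqrt n\log n)}$, so $\mathrm{Adv}\le2^{-n^\vartheta}$.

In every case, the right side of (10) is at least $-o(1)$. This is the first inequality in (3). The second follows from (9) and the identity $\operatorname{gap}_c(w)=c^\top(w-a)+\operatorname{gap}_c(a)$. ∎

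**Proof of Theorem 2.1.** On ranked data $L_{\rm edge}=0$. Theorem 2.2(i) therefore gives $\rho_{\rm comp}=0$ for local structures and $\rho_{\rm comp}\le1/2$ for visible ones. Proposition B.2 gives $\rho_{\rm stat}\le1/2$ always, and $\rho_{\rm stat}\ge1/2$ for finite structures that are not local. Also $\rho_{\rm stat}\le\rho_{\rm comp}\le1$.

Suppose a blind structure admitted an efficient learner with regret $\operatorname{poly}(d_x,B)\,T^\rho$ for some $\rho<1$. On the family of Theorem 2.3(i), its regret would be at most $n^{O(1)}T^\rho$. Taking $T$ to be a sufficiently large fixed power of $n$ contradicts the lower bound $\Omega(n^{-5}T)-o(1)$. ∎

**Proof of Corollary 2.4.** For visible structures, apply Theorem 2.2(ii) with $L_{\rm mar}=0$.

For blind structures, recall that ranked distributions are separable, and apply Theorem 2.3(i) with $T=\lceil2^{n^{1/4}}\rceil$. An efficient learner then runs in time $2^{O(n^{1/4})}\le2^{\sqrt n}$, so its regret is $\Omega(n^{-5}T)$. For large $n$ this exceeds $\exp(\operatorname{polylog}n)\,T^\rho$ for every fixed $\rho<1$. ∎
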